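# A Short Proof of the Regret Bounds for Online Pricing with Polluted Offline Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit online pricing when the offline data come from a shifted demand model. Wang, Zheng and Shen determined how much pollution makes such data harmful, and which weight the data should receive when a bound on the pollution is known. We give short, self-contained proofs of both answers. Harm follows because the offline data carry at least half of the weight in the early periods. The optimal weight is the one that gives the pricing error the same cross moment with the error of every data point. This single fact yields optimality, uniqueness, the exact regret and the strict comparisons with the benchmark policies, without solving a minimization problem. We also correct two boundary cases of the original statement.

## 1 INTRODUCTION

A seller who is learning a demand curve can use old sales records to choose better early prices. If the market has moved since the records were made, they also pull the prices in a wrong direction. Wang, Zheng and Shen [n.d.], abbreviated WZS, quantify this trade-off for linear demand with a known slope.

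Their main result has two parts. The first (their Propositions 1 and 2) says that a seller who trusts slightly polluted data can have regret of larger order than a seller who discards the data. The second (their Propositions 3 and 4) identifies the best weighted-average policy under a known pollution bound, gives its regret, and shows that it beats both sellers.

WZS obtain the first part by computing the law of each price, summing the regrets, and solving for a critical pollution level in two regimes. For the second part, they write the regret as a rational function of the weight, change variables, minimize, substitute back, and verify a polynomial inequality. We replace the first calculation by a one-line bound on the bias, and the second by one orthogonality relation. The latter compares all weightings of the individual data points, whereas the original calculation uses one common offline weight and one common online weight.

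Section 2 describes the model. Section 3 proves the first part and also recovers the critical level with its leading constant. Section 4 proves the second part and explains the two corrections. Section 5 compares the three policies.

### 1.1 Related Literature

The model, the policies, the results and the example in Section 4 are due to WZS. Like them, we estimate sums by integrals. None of their lemmas is assumed. Bu et al. [2020] study pricing with unpolluted offline data. Biased offline data are treated by Cheung and Lyu [2024] for bandits and by Zhang et al. [2025] for contextual pricing. Those problems require exploration, and their regret bounds do not give the exact weight or critical level considered here.

The underlying estimation problem is much older. Linear combination of two forecasts goes back to Bates and Granger [1969]. The best combination of an unbiased and a biased estimator appears in Grimberg et al. [2021, Theorem 1] and in Oberst et al. [2022, equation (5)], who describe it as generally known. Discounting historical observations is also the idea of the power prior [Ibrahim and Chen, 2000]. The two-estimator formula gives the shortest earlier route we know to the optimal weight: reduce to the two sample means, minimize a quadratic, evaluate its minimum, and convert back to weights on single points. Our argument needs none of these steps.

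The orthogonality principle we use is classical. It underlies the Gauss–Markov theorem [Aitken, 1935] and the covariance criterion for minimum variance estimators [Lehmann and Casella, 1998, Section 2.1]. We apply it to uncentered second moments, so that bias and variance are handled together, and we prove the instance we need.

## 2 SETUP

One elementary estimate handles all sums. If $f$ is nonnegative and nonincreasing, then adding the inequalities $f(i+1)\le\int_i^{i+1}f\le f(i)$ gives

$$0\le\sum_{i=0}^{T-1}f(i)-\int_0^Tf(t)\,\mathrm dt\le f(0).\tag{1}$$

In particular, for $x>0$, the sum $F(x)=\sum_{i=0}^{T-1}1/(x+i)$ satisfies

$$0\le F(x)-\log(1+T/x)\le 1/x.\tag{2}$$

### 2.1 Basic Setting

There are $T\ge2$ online periods. A price $p_t$ produces demand $D_t=a-bp_t+\epsilon_t$, where $\epsilon_t\sim\mathcal N(0,\sigma^2)$. The constants $b,\sigma>0$ are known. The unknown intercept $a$ has a uniform prior on $[a_{\min},a_{\max}]$, with variance $V=(a_{\max}-a_{\min})^2/12$. The decision maker also holds $g=g(T)\ge1$ offline pairs $(\hat p_j,\hat D_j)$.

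Each data point gives an estimate of $a$:

$$X_j=D_j+bp_j=a+\epsilon_j,\qquad \hat X_j=\hat D_j+b\hat p_j.$$

Call $e_i=2bp_{i+1}-a$ the *error* in period $i+1$. Since $a^2/(4b)-p(a-bp)=(2bp-a)^2/(4b)$, the overall expected regret $\bar R_\pi$ of a policy $\pi$ satisfies

$$4b\bar R_\pi=\sum_{i=0}^{T-1}\mathbb E\,e_i^2.$$

### 2.2 Policies

Let $\Pi$ consist of the policies for which each $2bp_{i+1}$ is a weighted average of $\hat X_1,\dots,\hat X_g,X_1,\dots,X_i$. The weights are deterministic and sum to one, and they may vary with the data point and the period. As in the calculations of WZS, prices are not truncated.

There are two benchmarks.

- The policy $\pi^*$ gives all available data points equal weight.
- The policy $\tilde\pi^*$ takes the plain average of the online points only. In period 1 it sets $2bp_1=(a_{\min}+a_{\max})/2$.

By (2),

$$4b\bar R_{\tilde\pi^*}=V+\sigma^2\sum_{i=1}^{T-1}\frac1i=\sigma^2\log T+\mathcal O(1).\tag{3}$$

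### 2.3 Offline Data Pollution

Let $h=h(T)\ge0$ be the total pollution level, and $\mu=h/g$ the average level. The offline errors are

$$\xi_j=\hat X_j-a=\hat\epsilon_j+\eta_j,\qquad \hat\epsilon_j\sim\mathcal N(0,\sigma^2),\qquad \eta_j\sim\mathcal N(\mu,\hat\sigma^2-\sigma^2),$$

where $\hat\sigma\ge\sigma$. All noise terms are independent of each other and of $a$. Following WZS, we assume that $\mu$ is bounded. Implied constants may depend on this bound and on $b,\sigma,\hat\sigma,V$.

## 3 CASES WHEN THE POLLUTION IS UNKNOWN TO THE DECISION MAKER

Here the decision maker applies $\pi^*$ to polluted data. The next statement contains Propositions 1 and 2 of WZS.

**Proposition 1.** *Let $\delta>0$. Then $\bar R_{\tilde\pi^*}/\bar R_{\pi^*}\to0$ as $T\to\infty$ in each of the following cases:*

1. *$g=\mathcal O(T)$ and $\mu=\Theta\big(\sqrt{(\log T)^{1+\delta}/g}\big)$;*
2. *$g=\Omega(T)$ and $\mu=\Theta(T^{-1/2+\delta})$.*

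*Proof.* In each of the first $\min(g,T)$ periods, the offline points carry at least half of the weight, so $\mathbb E\,e_i\ge\mu/2$. Hence

$$4b\bar R_{\pi^*}\ge\min(g,T)\,\mu^2/4.$$

The right side has order $(\log T)^{1+\delta}$ in case 1 and $T^{2\delta}$ in case 2. Both dominate (3). □

Within their proofs, WZS also locate the level at which the two regrets are equal. Although Proposition 1 no longer depends on this level, we derive it for both regimes together. Put

$$N=\frac{gT}{g+T},\qquad\text{so that}\qquad \tfrac12\min(g,T)\le N\le\min(g,T).$$

**Proposition 2.** *We have*

$$4b\bar R_{\pi^*}=\sigma^2\log(T/N)+N\mu^2+\mathcal O(1).\tag{4}$$

*For large $N$, there is a critical level $\mu_c$ such that $\bar R_{\pi^*}-\bar R_{\tilde\pi^*}$ has the sign of $\mu-\mu_c$. As $N\to\infty$,*

$$\mu_c\sim\sigma\sqrt{\frac{\log N}{N}}\sim\sigma\sqrt{\Big(\frac1g+\frac1T\Big)\log\min(g,T)}.$$

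*Proof.* The error $e_i$ is the mean of $g+i$ clean noise terms plus the independent term $\frac{g}{g+i}\bar\eta$, where $\bar\eta$ is the mean of the $\eta_j$. Therefore

$$4b\bar R_{\pi^*}=\sigma^2F(g)+\Big(\mu^2+\frac{\hat\sigma^2-\sigma^2}{g}\Big)S,\qquad S=\sum_{i=0}^{T-1}\Big(\frac g{g+i}\Big)^2.$$

By (1), $N\le S\le N+1\le 2g$. By (2), $F(g)=\log(T/N)+\mathcal O(1)$. This proves (4). Subtracting (3) from the exact expression gives

$$4b(\bar R_{\pi^*}-\bar R_{\tilde\pi^*})=S\mu^2-B,$$

where $B=\sigma^2\log N+\mathcal O(1)$ does not depend on $\mu$. Take $\mu_c=\sqrt{B/S}$. □

Thus $\mu_c$ has order $\sqrt{(\log g)/g}$ when $g\to\infty$ with $g=\mathcal O(T)$, and order $\sqrt{(\log T)/T}$ when $g=\Omega(T)$.

The same formulas cover small data sets. If $g=\mathcal O(\log T)$, then (4) gives $\bar R_{\pi^*}=\mathcal O(\log T)$, so the pollution cannot raise the order of regret. Also, $F(g)\le F(1)$ and $S\le2g$ give $B\ge V+\sigma^2-2\hat\sigma^2$. Hence $\mu_c=\Theta(1)$ for bounded $g$ whenever the prior is wide enough that $V\ge2\hat\sigma^2$.

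## 4 CASES WHEN A BOUND ON THE POLLUTION IS KNOWN

Now the true pollution parameters are $h'$ and $\hat\sigma'$. The decision maker knows only that $|h'|\le h$ and $\sigma\le\hat\sigma'\le\hat\sigma$, and minimizes the worst-case regret.

For any fixed weights, the squared mean of the error is nondecreasing in $|h'|$, and its variance is nondecreasing in $\hat\sigma'$. So $(h',\hat\sigma')=(h,\hat\sigma)$ is a worst case for every policy in $\Pi$ and every period. All regrets below are evaluated there.

Let $\pi_0$ give relative weight $1$ to each online point and relative weight

$$r^*=\frac{\sigma^2}{\hat\sigma^2+g\mu^2}=\frac{g\sigma^2}{h^2+g\hat\sigma^2}$$

to each offline point. Write $m=gr^*$ for the total offline weight.

**Proposition 3.** *In every period $i+1$, the weights of $\pi_0$ uniquely minimize the regret among all weighted averages, and the minimum is $\sigma^2/[4b(m+i)]$. In particular, $\pi_0$ is the unique optimal policy in $\Pi$.*

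*Proof.* The error of $\pi_0$ is $e^0=Z/(m+i)$, where $Z=r^*\sum_{j=1}^g\xi_j+\sum_{j=1}^i\epsilon_j$. By independence, $Z$ has the same cross moment with the error of every available data point:

$$\mathbb E[Z\epsilon_j]=\sigma^2,\qquad \mathbb E[Z\xi_j]=r^*(\hat\sigma^2+g\mu^2)=\sigma^2.$$

Hence $\mathbb E[e^0e]=\sigma^2/(m+i)$ for every weighted average $e$ of these errors, including $e=e^0$. Expanding $(e-e^0)^2$ gives

$$\mathbb E\,e^2=\frac{\sigma^2}{m+i}+\mathbb E(e-e^0)^2.$$

The data errors are independent with positive variances, so the last term vanishes only when $e$ and $e^0$ have the same weights. □

WZS assume informally that $[a_{\min},a_{\max}]$ is sufficiently wide. We need this for one inequality in the next proposition, in the form

$$V\ge\mu^2+\hat\sigma^2/g.\tag{W}$$

The right side equals $\sigma^2/m$, the mean squared error of the offline average.

**Proposition 4.** *Let $Q=\dfrac Tg\vee\dfrac{h^2T}{g^2}$. Then*

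$$\bar R_{\pi_0}=\frac{\sigma^2}{4b}\log(1\vee Q)+\mathcal O(1)\qquad\text{and}\qquad\bar R_{\pi_0}=\Theta\big(\log(1+Q)\big).$$

*If $h>0$, then $\bar R_{\pi_0}<\bar R_{\pi^*}$. Under (W), $\bar R_{\pi_0}<\bar R_{\tilde\pi^*}$. The regret of $\pi_0$ can have smaller order than both.*

*Proof.* By Proposition 3, $4b\bar R_{\pi_0}=\sigma^2F(m)$. Here $1/m=(\mu^2+\hat\sigma^2/g)/\sigma^2$ is bounded, and $T/m=\Theta(Q)$. Boundedness makes the remainder $1/m$ in (2) both $\mathcal O(1)$ and $\mathcal O(\log(1+1/m))$. Both estimates therefore follow from (2).

From period 2 on, the benchmarks are weighted averages with relative offline weights $1$ and $0$. We always have $r^*>0$, and $h>0$ gives $r^*<1$. The uniqueness in Proposition 3 thus gives the strict comparisons in each such period. In period 1, $\pi_0$ coincides with $\pi^*$, and (W) says that it is no worse than $\tilde\pi^*$.

Finally, take the example of WZS: $g=\lceil T^{3/2}\rceil$ and $h=T\sqrt{\log T}$. Then $N\sim T$ and $Q\sim N\mu^2\sim\log T$. So $\bar R_{\pi_0}=\Theta(\log\log T)$, while both benchmarks have regret $\Theta(\log T)$ by (3) and (4). □

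This statement differs from Proposition 4 of WZS in two boundary cases, where the literal original needs correction.

*Small $Q$.* WZS write the order as $\Theta(\log(1\vee Q))$. This agrees with ours whenever $Q\ge1+c$ for a fixed $c>0$. For $Q\le1$, for instance when $g=T$ and $h=1$, their expression is zero although the regret is positive. The order $\log(1+Q)$ is valid throughout.

*The first period.* The comparison with $\tilde\pi^*$ in WZS uses the one-period regret $\sigma^2/(4bi)$, which applies only for $i\ge1$. Some width condition is necessary. Indeed, if $\mu^2>V+\sigma^2$, then $m<1$, and for every $T$,

$$4b(\bar R_{\pi_0}-\bar R_{\tilde\pi^*})=\frac{\sigma^2}m-V-\sigma^2\sum_{i=1}^{T-1}\Big(\frac1i-\frac1{i+m}\Big)\ge\mu^2-V-\sigma^2>0.$$

When (W) fails, using the first price of $\tilde\pi^*$ and then following $\pi_0$ restores both strict inequalities, by the same proof.

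## 5 Discussion

The three policies can be compared on one scale. Put $x=N\mu^2/\sigma^2$, so that $1\vee Q=\Theta\big((T/N)(1+x)\big)$. Then (3), (4) and Proposition 4 give

$$\frac{4b}{\sigma^2}\bar R_\pi=\log\frac TN+\mathcal O(1)+\begin{cases}\log N,&\pi=\tilde\pi^*,\\ x,&\pi=\pi^*,\\ \log(1+x),&\pi=\pi_0.\end{cases}$$

The common term is the regret with clean offline data. Discarding the data adds $\log N$, trusting them adds $x$, and weighting them correctly adds $\log(1+x)$. To leading order, the critical level is where the first two costs meet.

Our proofs use only independence, means and variances. The results therefore hold for non-Gaussian noise with the same first two moments. As in WZS, optimality is claimed within $\Pi$, and we make no claim about policies whose weights depend on the observed data.

## References

A. C. Aitken. On least squares and linear combination of observations. *Proceedings of the Royal Society of Edinburgh*, 55:42–48, 1935.

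J. M. Bates and C. W. J. Granger. The combination of forecasts. *Operational Research Quarterly*, 20(4):451–468, 1969.

Jinzhi Bu, David Simchi-Levi, and Yunzong Xu. Online pricing with offline data: Phase transition and inverse square law. In *International Conference on Machine Learning*, pages 1202–1210, 2020.

Wang Chi Cheung and Lixing Lyu. Online bandits with (biased) offline data: Adaptive learning under distribution mismatch. *arXiv:2405.02594*, 2024.

Felix Grimberg, Mary-Anne Hartley, Sai P. Karimireddy, and Martin Jaggi. Optimal model averaging: Towards personalized collaborative learning. *arXiv:2110.12946*, 2021.

Joseph G. Ibrahim and Ming-Hui Chen. Power prior distributions for regression models. *Statistical Science*, 15(1):46–60, 2000.

E. L. Lehmann and George Casella. *Theory of Point Estimation*. Springer, second edition, 1998.

Michael Oberst, Alexander D'Amour, Minmin Chen, Yuyan Wang, David Sontag, and Steve Yadlowsky. Understanding the risks and rewards of combining unbiased and possibly biased estimators, with applications to causal inference. *arXiv:2205.10467*, 2022 (revised 2023).

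Yue Wang, Zeyu Zheng, and Zuo-Jun Max Shen. Online pricing with polluted offline data. Manuscript, n.d.

Yixuan Zhang, Ruihao Zhu, and Qiaomin Xie. Contextual online pricing with (biased) offline data. In *Advances in Neural Information Processing Systems 38*, 2025.
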